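\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Er}{\mathcal{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{question}[theorem]{Question}

\title{Nonadditivity of the quantum capacity for a pair of\\ independent random quantum channels}
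\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regularized quantum capacity $\Q$ of the channel defined by a Haar random isometry $\C^d\to\C^n\otimes\C^k$, with output dimension $n\to\infty$ and $d\sim(1-\eps)nk$. With high probability, $\Q/\log n$ equals $1-\eps+O(\eps^2)$ if $k$ is proportional to $n$. If $\eps$ is small and $k$ is a large power of $n$, it equals $1-2\eps$, up to an error which is small compared with $\eps$. In this second regime, the channel violates the additivity of $\Q$ with an erasure channel of zero capacity, by an amount proportional to $\log n$. It also violates additivity with an independent Haar random channel that has a qubit input and equal, sufficiently large, output and environment dimensions; the gap we prove in this case is much smaller. Collins and Nechita suggested that independent random channels might violate the additivity of the minimum output entropy. Our result is the counterpart of their suggestion for the quantum capacity.
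\end{abstract}

\section{Introduction}

The counterexamples to additivity of Hayden and Winter \cite{hw} and of Hastings \cite{hastings} pair a random quantum channel with its complex conjugate. Collins and Nechita \cite{cn} compared this model with a pair of independent random channels. In the scaling they considered, the Bell state has asymptotically the same output entropy in both models. This led them to propose the independent model as a candidate for a violation with high probability \cite[Section 6.1]{cn}. Their proposal concerns the minimum output entropy. Here we take up the same problem for the quantum capacity.

A \emph{random channel with parameters $(d,n,k)$} is the map
\[
\Phi:\M_d(\C)\to\M_n(\C),\qquad \Phi(\rho)=\Tr_E(V\rho V^*),
\]
where $V:\C^d\to B\otimes E$ is a Haar distributed isometry, $B=\C^n$ is the output and $E=\C^k$ is the environment. The complementary channel is $\Phi^c(\rho)=\Tr_B(V\rho V^*)$. With $H(\rho)=-\Tr\rho\log\rho$, the \emph{quantum capacity} of a channel is \cite{devetak}
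\[
\Q(\Phi)=\lim_{N\to\infty}\frac1N\,\Q^{(1)}(\Phi^{\otimes N}),\qquad
\Q^{(1)}(\Phi)=\max_\rho\,\bigl[H(\Phi(\rho))-H(\Phi^c(\rho))\bigr].
\]
We write $\mathcal P(\Phi)$ for the private capacity, and $\Er_k$ for the erasure channel on $\C^k$ with erasure probability $1/2$. One has $\Q(\Er_k)=0$ \cite{bds}. Smith and Yard \cite{sy} discovered that the identity
\begin{equation}\label{eq:add}
\Q(\Phi\otimes\Psi)=\Q(\Phi)+\Q(\Psi)
\end{equation}
can fail.

\begin{question}
Can \eqref{eq:add} fail with high probability when $\Phi$ and $\Psi$ are independent random channels?
\end{question}

Our main theorem gives a positive answer.

\begin{theorem}\label{thm:main}
There are absolute constants $\eps_0>0$ and $\gamma_0$ with the following property. Fix $0<\eps\le\eps_0$ and $\gamma\ge\gamma_0$. Let $\Phi_n$ be a random channel with parameters $(d,n,k)$, where $k=n^{\gamma+o(1)}$ and $d/(nk)\to1-\eps$. Let $\Psi_m$ be an independent random channel with parameters $(2,m,m)$. There are integers $M_n$ and $m_n$ such that, as $n\to\infty$ with $m\ge m_n$, the following statements hold with probability tending to one:
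\begin{itemize}
\item $\Q(\Phi_n\otimes\Psi_m)>\Q(\Phi_n)+\Q(\Psi_m)$;
\item both for $\Lambda=\Psi_m^{\otimes M_n}$ and for $\Lambda=\Er_k$,
\[
\Q(\Phi_n\otimes\Lambda)\ge\Q(\Phi_n)+\Q(\Lambda)+\frac\eps2\log n;
\]
\item $\mathcal P(\Phi_n)\ge\Q(\Phi_n)+\frac\eps2\log n$.
\end{itemize}
\end{theorem}

The gap obtained in the first statement is only $\eps\log n/(2M_n)$, and we do not estimate $m_n$.

The difficult part is to bound $\Q(\Phi_n)$ from above. The isometry is drawn once, the sender knows it, and the input may be entangled over arbitrarily many uses. The next result determines the capacity to first order in $\eps$ in two regimes.

\begin{theorem}\label{thm:cap}
Fix $\eps\in(0,1)$ and let $\Phi_n$ be a random channel with parameters $(d,n,k)$, where $n\to\infty$ and $d/(nk)\to1-\eps$. The following bounds hold with probability tending to one.
\begin{enumerate}
\item[\rm(I)] If $k\sim cn$ for a constant $c>0$, then
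\[
1-\eps-o(1)\le\frac{\Q(\Phi_n)}{\log n}\le1-\frac{\eps}{1+2\eps}+o(1).
\]
\item[\rm(II)] If $k=n^{\gamma+o(1)}$ for a constant $\gamma\ge2$, then, with an absolute constant $C$,
\[
1-2\eps-o(1)\le\frac{\Q(\Phi_n)}{\log n}\le1-2\eps+C\eps\Bigl(\sqrt\eps+\sqrt{\tfrac{\log\gamma}{\gamma}}\Bigr).
\]
\end{enumerate}
\end{theorem}

The earlier violations of \eqref{eq:add} that we know of use channels with a special structure \cite{sy,lwzg,ss,bos,platypus}. Violations proportional to the logarithm of the dimension were found by Smith and Smolin \cite{ss}, and a gap of this size between $\mathcal P$ and $\Q$ appears in \cite{llss}. Both constructions involve random unitary matrices, but these are drawn afresh at each use and announced afterwards. The work closest to our question is that of Leditzky et al.\ \cite{platypus}. They prove that a particular family of channels violates \eqref{eq:add} with erasure channels, and they observe numerically that one of its members violates the additivity of $\Q^{(1)}$ with random qubit channels. In the opposite direction, $\Q=\Q^{(1)}$ on a neighborhood of the identity channel \cite{lownoise}.

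For the Haar ensemble, Singh and Datta \cite{sd} showed that $\Q>0$ almost surely when $n>k$, and asked what can be said when $n\le k$. Bounds valid for all tensor powers of a random channel were obtained in \cite{montanaro,fn} for minimum output entropies. The bound in (II) has to use a different method from those which also apply in the presence of a symmetric side channel \cite{ssw}: by Proposition \ref{prop:erasure}, such methods cannot go below $(1-\eps)\log n-O(1)$.

The idea of the proof of (II) is the following. A code of nearly maximal rate makes most of the outputs almost maximally entangled with a reference system. On each such output, the channel creates an error of weight $\eps$ which carries entropy $2\log n$ into the environment. We remove these errors one use at a time, with two phase rotations, and we show that each removal lowers the entropy of the environment by about $2\eps\log n$. Randomness enters through a single spectral gap estimate, which is unaffected by tensoring with an identity map. The violation itself comes from the matrix $Z=[\Phi\otimes\overline\Phi](\text{Bell state})$ studied in \cite{hw,cn}. The conjugate isometry is now applied by the sender, so the second channel need not be correlated with $\Phi$.

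Section \ref{sec:review} collects the known results that we use. In Section \ref{sec:tests} we represent conditional entropies by bounded operators. Section \ref{sec:single} deals with one use of a random channel, and Section \ref{sec:powers} with its tensor powers. Theorem \ref{thm:main} is proved in Section \ref{sec:products}. The Appendix contains the random matrix estimates.

\section{Entropies, concentration and decoupling}\label{sec:review}

All Hilbert spaces are finite dimensional, and scalar products are antilinear in the first variable. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert--Schmidt norms, and $\langle Y\rangle_\xi=\langle\xi,Y\xi\rangle$. Tensor factors on which an operator acts as the identity are often omitted. The Bell vector of $\C^n\otimes\C^n$ is $\Omega_n$. The letter $C$ denotes absolute constants, whose values may change from line to line.

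\subsection{Elementary facts about entropies and capacities}

For a state on several systems, $\rho_F$ is its marginal on $F$, $H(F)=H(\rho_F)$ and $H(B|F)=H(BF)-H(F)$. We use freely the chain rule, data processing and the inequality $|H(B)-H(F)|\le H(BF)$. By Fano's inequality, a state $\rho$ on $\C^r$ with $\langle x,\rho x\rangle\ge1-\eps$ for a unit vector $x$ satisfies
\begin{equation}\label{eq:fano}
H(\rho)\le\eps\log r+\log2.
\end{equation}

Purifying the input by a reference system $R$, we see that $\Q^{(1)}(\Phi^{\otimes N})$ is the maximum of the \emph{coherent information} $H(B^N)-H(E^N)$ over unit vectors of $R\otimes(\operatorname{ran}V)^{\otimes N}$. For such a vector,
\begin{equation}\label{eq:trivial}
H(B^N)-H(E^N)\le\min\bigl(H(R),\,N\log n-H(E^N)\bigr).
\end{equation}
The function $\Q^{(1)}$ is continuous and convex in the channel. It does not increase when the input is restricted or the output is processed. Moreover,
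\[
\Q\ge\Q^{(1)},\qquad \Q(\Phi^{\otimes M})=M\Q(\Phi),\qquad \Q(\Phi\otimes\Psi)\ge\Q(\Phi)+\Q(\Psi).
\]
For an ensemble of inputs with classical label $J$, the mutual informations satisfy $\mathcal P(\Phi)\ge I(J:B)-I(J:E)$ \cite{devetak}.

\subsection{Three standard inequalities}

The first is concentration on the unitary group \cite{meckes}. If $f:\mathcal U(\nu)\to\R$ is $1$-Lipschitz for $\|\cdot\|_2$, then under the Haar measure
\begin{equation}\label{eq:conc}
\P(|f-\E f|>x)\le Ce^{-\nu x^2/C}.
\end{equation}
If $f\ge0$, the mean can be replaced by $(\E f^2)^{1/2}$.

The second is Haagerup's Cauchy--Schwarz inequality \cite[Chapter 7]{pisier}. Write $\|\cdot\|_{2\to2}$ for the norm of a linear map between Hilbert--Schmidt spaces. For any matrices $x_i$ and $y_i$,
\begin{equation}\label{eq:haagerup}
\Bigl\|\sum_ix_i\otimes y_i\Bigr\|^2\le\Bigl\|Y\mapsto\sum_ix_iYx_i^*\Bigr\|_{2\to2}\,\Bigl\|Y\mapsto\sum_iy_iYy_i^*\Bigr\|_{2\to2}.
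\end{equation}

The third is a special case of the decoupling theorem \cite{dbwr}. Let $\rho_{RE}$ be a state with $\rho_{RE}\le\mu\,\I_R\otimes\sigma_E$ for some state $\sigma_E$. Let $r\le\dim R$, and let $G:R\to\C^r$ be $\sqrt{\dim R/r}$ times the adjoint of a Haar isometry. Then
\begin{equation}\label{eq:decoupling}
\E\bigl\|G\rho_{RE}G^*-r^{-1}\I_r\otimes\rho_E\bigr\|_1\le\sqrt{r\mu}.
\end{equation}

\section{An operator calculus for conditional entropies}\label{sec:tests}

We shall condition on systems whose dimensions grow with the number of channel uses. None of the estimates of this section depends on those dimensions.

\subsection{Admissible operators}

\begin{definition}
An operator $A\ge0$ on $B\otimes F$ is \emph{admissible for $B|F$} if $\Tr_BA\le\I_F$.
\end{definition}

The following lemma combines the variational formula for the measured relative entropy \cite{bft} with a pinching argument, in the spirit of \cite{hp}.

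\begin{lemma}\label{lem:test}
Let $\rho$ be a state on $B\otimes F$, let $r=\dim B$ and put $\ell_r=\log\log(3r)+C$.
\begin{enumerate}
\item[\rm(a)] Every admissible $A$ satisfies $A\le r\I$. If $A$ is invertible, then $H(B|F)\le-\Tr\rho\log A$.
\item[\rm(b)] There is an admissible $A\ge\I/(2r)$ such that $-\Tr\rho\log A\le H(B|F)+\ell_r$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The average of the conjugates of $A$ by the $r^2$ Weyl unitaries of $B$ is $r^{-1}\I\otimes\Tr_BA$. It dominates $A/r^2$, so $A\le r\I$. Measuring in an eigenbasis of $A$ and using the classical Gibbs inequality, we get
\[
\Tr\rho\log A\le D(\rho\,\|\,\I\otimes\rho_F)+\log\Tr[A(\I\otimes\rho_F)]\le-H(B|F),
\]
where $D$ is the relative entropy.

(b) Let $\phi=\sum_{u=1}^re_u\otimes\phi_u\in B\otimes F\otimes F'$ purify $\rho$. The marginal of $\phi_u$ on $F'$ is at most $\rho_{F'}$. Hence the Schmidt coefficients of $\rho_{F'}^{-1/2}\phi_u$ are at most $1$, the inverse being taken on the support. Summing over $u$, we obtain
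\begin{equation}\label{eq:ratio}
\langle\rho_F\otimes\rho_{F'}^{-1}\rangle_\phi\le r,
\end{equation}
and the same holds with $F$ and $F'$ exchanged.

For $j\ge0$, let $p_j$ be the spectral projection of $\rho_F$ for the interval $(e^{-j-1},e^{-j}]$. Let $J$ be the outcome of the measurement $(p_j)$, and define $J'$ from $\rho_{F'}$ in the same way. By \eqref{eq:ratio}, $\E e^{|J-J'|}\le2er$, so $\E|J-J'|\le\log(2er)$. Comparison with a two-sided geometric distribution gives $H(J-J')\le\log\log(3r)+C$.

Put
\[
\rho'=\sum_jp_j\rho p_j,\qquad A=\frac12\Bigl(\sum_je^jp_j\rho p_j+\frac{\I}{r}\Bigr).
\]
The operator $A$ is admissible and commutes with every $p_j$. Since $\E J\ge H(F)-1$,
\[
-\Tr\rho\log A=-\Tr\rho'\log A\le H(\rho')-H(F)+1+\log2.
\]
Finally, $\rho'$ has the same nonzero spectrum as the joint state of $J$ and $F'$. Therefore
\[
H(\rho')-H(\rho)=H(J|F')\le H(J|J')\le H(J-J').\qedhere
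\]
\end{proof}

Part (a) of the next lemma is a form of the operator weak monotonicity of Lin, Kim and Hsieh \cite{lkh}.

\begin{lemma}\label{lem:cs}
Let $A\ge0$ act on $B\otimes F$.
\begin{enumerate}
\item[\rm(a)] If $Y\ge0$ acts on $B\otimes G$, where $G$ is a third system, then $\|Y^{1/2}A^{1/2}\|^2\le\|\Tr_BY\|\,\|\Tr_BA\|$.
\item[\rm(b)] The map $Z\mapsto A^{1/4}(\I_B\otimes Z)A^{1/4}$ and its adjoint $Y\mapsto\Tr_B(A^{1/4}YA^{1/4})$ have $2\to2$ norm at most $\|\Tr_BA\|^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $Y^{1/2}=\sum e_{uv}\otimes y_{uv}$ and $A^{1/2}=\sum e_{vw}\otimes a_{vw}$ in the matrix units of $B$. The $y_{uv}$ commute with the $a_{vw}$. For vectors $\eta=\sum e_u\otimes\eta_u$ and $\zeta=\sum e_w\otimes\zeta_w$, we thus have
\[
\langle\eta,Y^{1/2}A^{1/2}\zeta\rangle=\sum_{u,v,w}\langle a_{vw}^*\eta_u,\,y_{uv}\zeta_w\rangle.
\]
Since $\sum a_{vw}a_{vw}^*=\Tr_BA$ and $\sum y_{uv}^*y_{uv}=\Tr_BY$, the Cauchy--Schwarz inequality gives (a). For (b),
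\[
\|A^{1/4}ZA^{1/4}\|_2^2=\Tr(A^{1/2}Z^*A^{1/2}Z)\le\|ZA^{1/2}\|_2\,\|A^{1/2}Z\|_2\le\|\Tr_BA\|\,\|Z\|_2^2.\qedhere
\]
\end{proof}

\subsection{Monogamy}

The sum $H(E|G_1)+H(E|G_2)$ is a conditional mutual information between $E$ and a purifying system. It is the quantity behind the squashed entanglement and its monogamy \cite{cw,kw}. We convert it into a family of operators.

\begin{lemma}\label{lem:mono}
Let $\rho$ be a state on $E\otimes G_1\otimes G_2$, with $\dim E=k$. There are operators $0\le S_x\le\I$, $x\in\R$, such that $\Tr_ES_x\le2e^{|x|}\I$ and
\[
\int_\R\Tr\rho(\I-S_x)\,dx\le H(E|G_1)+H(E|G_2)+2\ell_k.
\]
\end{lemma}

\begin{proof}
Take $A_1$ and $A_2$ from Lemma \ref{lem:test}(b), for $E|G_1$ and $E|G_2$ respectively. Lemma \ref{lem:cs}(a) gives $A_1\le A_2^{-1}$. Define
\[
S_x=A_1(A_1+e^x)^{-1}+A_2(A_2+e^{-x})^{-1}.
\]
Then $0\le S_x\le e^{|x|}(A_1+A_2)$, and
\[
\I-S_x=e^x(A_1+e^x)^{-1}-e^x(A_2^{-1}+e^x)^{-1}\ge0.
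\]
The integral of this expression over $\R$ is $-\log A_1-\log A_2$.
\end{proof}

\section{A single random quantum channel}\label{sec:single}

\subsection{The model and its norm estimates}

From now on $\eps$ denotes the exact value $1-d/(nk)$, which converges to the constant appearing in the theorems. We put
\[
L=\log n,\qquad P=VV^*,\qquad\Pi=\I-P,\qquad X=\Pi-\eps\I.
\]
The matrix $X$ has trace zero, and
\begin{equation}\label{eq:X}
X^2=\eps(1-\eps)\I+(1-2\eps)X,\qquad X\xi=-\eps\xi\quad\text{whenever }\Pi\xi=0.
\end{equation}
Writing $X=\sum_{u,v}e_{uv}\otimes X_{uv}$, we define a completely positive map on $\M_k(\C)$ by
\[
\Theta(Y)=\Tr_B[X(\I\otimes Y)X]=\sum_{u,v}X_{uv}YX_{uv}^*.
\]
We also set $\mathcal T(Y)=\Tr(Y)\I_k$, and denote the partial transposition by $\Gamma$.

\begin{proposition}\label{prop:norms}
Let $n,k\ge2$. With probability at least $1-Ce^{-k}$:
\begin{enumerate}
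\item[\rm(a)] $\|X^\Gamma\|\le C$;
\item[\rm(b)] the map $C(k/n+n/k)\mathcal T-\Theta$ is completely positive;
\item[\rm(c)] if $k\ge n$, then $\|\Theta-\alpha\mathcal T\|_{2\to2}\le C\log^2k$ for a number $\alpha\in[0,n/k]$.
\end{enumerate}
\end{proposition}

The proof uses nets and is given in the Appendix. Part (c) says that $\Theta$ is, after normalization, a quantum expander with a nearly optimal gap; compare \cite{expanders}.

\begin{remark}
Part (b) reflects the two scales found in \cite{cn}. If $X$ is replaced by $P$ in the definition of $\Theta$, the Choi matrix has the nonzero spectrum of $dZ$, where $Z=[\Phi\otimes\overline\Phi](\Omega_d\Omega_d^*)$. Centering $P$ removes the large eigenvalue. For $k\sim cn$, part (b) shows that all the other eigenvalues of $Z$ are $O(n^{-2})$.
\end{remark}

We use (c) only through the next inequality.

\begin{lemma}\label{lem:gap}
Assume that $k\ge n$ and that {\rm(c)} holds. Let $A$ and $\tilde A$ be admissible for $B|F$. Let $S$ act on $E\otimes E'$, with $0\le S\le\I$ and $\Tr_ES\le kn^{-2}\I$. Then
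\[
\|\tilde A^{1/4}XA^{1/4}S\|\le C\log k.
\]
\end{lemma}

\begin{proof}
Apply \eqref{eq:haagerup} with $x_{uv}=\tilde A^{1/4}e_{uv}A^{1/4}$ and $y_{uv}=X_{uv}S$. The first map is
\[
Y\mapsto\tilde A^{1/4}\bigl(\I_B\otimes\Tr_B(A^{1/4}YA^{1/4})\bigr)\tilde A^{1/4},
\]
which is a contraction by Lemma \ref{lem:cs}(b). The second map is
\[
Y\mapsto[(\Theta-\alpha\mathcal T)\otimes\id](SYS)+\alpha\,\I_E\otimes\Tr_E(SYS).
\]
The $2\to2$ norm is unchanged by tensoring with $\id$, so the first term has norm at most $C\log^2k$. By Lemma \ref{lem:cs}(b) applied to $S^4\le S$, the second term has norm at most $(n/k)\sqrt k\,(kn^{-2})^{1/2}=1$.
\end{proof}

\subsection{Lower bounds}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:cap}]
Let $R=\C^n$, and let $\iota:B\to B\otimes E$ be the map $x\mapsto x\otimes e_1$. Consider the unit vector
\[
\xi=t^{-1/2}P(\Omega_n\otimes e_1)\in R\otimes\operatorname{ran}V,\qquad t=n^{-1}\Tr(\iota^*P\iota).
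\]
By \eqref{eq:conc}, $t=1-\eps+o(1)$ with probability tending to one. The squared scalar product of $\xi$ with $\Omega_n\otimes e_1$ is $t$, and $H(E)=H(RB)$. Applying \eqref{eq:fano} on $E$ and on $RB$, we get
\[
H(E)\le(1-t)\log\min(k,n^2)+\log2.
\]
For a unit vector $x\in B$, we have $\langle x,\rho_Bx\rangle=f_x^2/(nt)$, where $f_x=\|(x^*\otimes\I)P\iota\|_2$. By unitary invariance, $\E f_x^2=\E t\le1$. Moreover, $f_x$ is a seminorm in $x$ and a $2$-Lipschitz function of the Haar unitary matrix that defines $P$. A $1/2$-net of the unit sphere of $B$ and \eqref{eq:conc} show that $\sup_xf_x\le C$ with probability tending to one. Hence $H(B)\ge L+\log t-C$, and
\[
\Q(\Phi)\ge H(B)-H(E)\ge L-\eps\log\min(k,n^2)-o(L).\qedhere
\]
\end{proof}

\section{Tensor powers of a random quantum channel}\label{sec:powers}

In this section we assume that the conclusions of Proposition \ref{prop:norms} hold, and the arguments are deterministic. The symbol $o(1)$ refers to $n\to\infty$. It is uniform in the input, in the number $N$ of uses and in the dimensions of all auxiliary systems.

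\subsection{Proportional output and environment}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:cap}\,{\rm(I)}]
Let $\xi\in R\otimes(\operatorname{ran}V)^{\otimes N}$ be a unit vector, and fix a use $i$. Take $A$ from Lemma \ref{lem:test}(b) for $B_i|RB_{<i}$, and take $S_x$ from Lemma \ref{lem:mono} for the systems $E_i$, $E_{<i}$, $E_{>i}$. For $|x|\le L$, let
\[
T_x=\one_{\{\log A\ge|x|+\sqrt L\}}.
\]
This projection commutes with $S_x$, and $\Tr_{B_i}T_x\le e^{-|x|-\sqrt L}\I$. Let $X$ act on $B_iE_i$. Lemma \ref{lem:cs}(a) with $Y=XS_xX$, followed by Proposition \ref{prop:norms}(b), gives
\[
\|S_x^{1/2}XT_x\|^2\le\|\Tr_{B_i}T_x\|\,\|(\Theta\otimes\id)(S_x)\|\le C\Bigl(\frac kn+\frac nk\Bigr)e^{-\sqrt L}=o(1).
\]

Put $u=T_xS_x\xi$, $a=\langle\xi,u\rangle$ and $p=\langle\I-S_x\rangle_\xi$. Then $\|u\|^2\le a$, and the last estimate shows that $\|S_xXu\|$ and $\langle u,Xu\rangle$ are $o(1)$. By \eqref{eq:X}, $\|Xu\|^2\le\eps(1-\eps)a+o(1)$ and
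\[
\eps a=-\langle\xi,Xu\rangle=-\langle(\I-S_x)\xi,Xu\rangle+o(1)\le\sqrt{(1-\eps)p\cdot\eps a}+o(1).
\]
It follows that $\eps a\le(1-\eps)p+o(1)$. As $a\ge\langle T_x\rangle_\xi-p$, we obtain $p\ge\eps\langle T_x\rangle_\xi-o(1)$.

We integrate over $|x|\le L$. Since $\log A\le L$, the integral of $T_x$ is $2(\log A-\sqrt L)_+$. Lemmas \ref{lem:test} and \ref{lem:mono} therefore give
\[
H(E_i|E_{<i})+H(E_i|E_{>i})\ge-2\eps H(B_i|RB_{<i})-o(1)L.
\]
Summing over $i$ and using $H(RB^N)=H(E^N)$, we find
\[
(1+\eps)H(E^N)\ge\eps H(R)-o(1)NL.
\]
By \eqref{eq:trivial}, the coherent information is at most $\bigl(\frac{1+\eps}{1+2\eps}+o(1)\bigr)NL$.
\end{proof}

\subsection{Large environment: removing the error of one use}

For the rest of the section, $k=n^{\gamma+o(1)}$. In the next statement, $BE$ belongs to one use of the channel. The systems $F$, $B'$ and $E'$ are arbitrary; they will be the current reference system, the other untreated outputs and the other environments.

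\begin{proposition}\label{prop:step}
Let $\xi\in F\otimes B\otimes E\otimes B'\otimes E'$ be a unit vector with $\Pi\xi=0$. Let $S$ act on $E\otimes E'$, with $0\le S\le\I$ and $\Tr_ES\le kn^{-2}\I$. Put
\[
\delta=1+H(B|F)_\xi/L\in[0,2],\qquad\theta=\langle\I-S\rangle_\xi\in[0,1].
\]
There is a unitary operator on $F\otimes B\otimes E$ which maps $\xi$ to a vector $\xi_2$ satisfying
\begin{align}
\frac{H(EE')_{\xi_2}-H(EE')_\xi}{L}&\le-2\eps+C\Bigl(\sqrt\eps\,(\eps+\delta)+\sqrt{\theta(\eps+\delta)}+\theta\Bigr)+o(1),\label{eq:step1}\\
\frac{H(FB)_{\xi_2}-H(F)_\xi}{L}&\ge-1+\frac\delta2-C(\eps+\theta)-o(1).\label{eq:step2}
\end{align}
\end{proposition}

\begin{proof}
\emph{Step 1: the two rotations.} Take $A$ from Lemma \ref{lem:test}(b), for $B|F$ and the state $\xi$. Put
\[
K=\I-L^{-1}\log A,\qquad T=\one_{\{K\le1/2\}},\qquad T^\perp=\I-T.
\]
Then $0\le K\le3$ and
\begin{equation}\label{eq:K}
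\langle K\rangle_\xi\le\delta+o(1),\qquad\|T^\perp\xi\|^2\le2\delta+o(1),\qquad T\le n^{-1/2}A.
\end{equation}
We use the phase $\omega=e^{i\pi/3}$ of Grover's fixed-point search \cite{grover}. Define
\[
\xi_1=(T+\omega T^\perp)\xi,\qquad\xi_2=(P+\omega\Pi)\xi_1,\qquad w=\Pi T\xi.
\]
From $\Pi\xi=0$ we get $\Pi\xi_1=(1-\omega)w$. As $-(1-\omega)^2=\omega$,
\begin{equation}\label{eq:xi2}
\xi_2=\xi_1+\omega w.
\end{equation}
The first rotation acts on $FB$, so it preserves $H(FB)$ and $H(FBB')$. It also commutes with $K$. The second rotation acts on $BE$, so it preserves $H(F)$ and $H(FB')$. Since $H(EE')=H(FBB')$ for all three vectors,
\begin{equation}\label{eq:diff}
H(EE')_{\xi_2}-H(EE')_\xi=H(B|FB')_{\xi_2}-H(B|FB')_{\xi_1}.
\end{equation}

Let $\tilde A$ be the average of $A$ and of the operator given by Lemma \ref{lem:test}(b) for $B|FB'$ and the state $\xi_1$. It is admissible, and $\tilde A\ge\I/(2n)$. Put
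\[
\tilde K=\I-L^{-1}\log\tilde A,\qquad Y=\I+L^{-1}\log(2\tilde A).
\]
Both operators are positive, and $\tilde K+Y=(2+L^{-1}\log2)\I$. By operator monotonicity of the logarithm, $\tilde K\le K+o(1)$ and $\langle\tilde K\rangle_{\xi_1}\le1+H(B|FB')_{\xi_1}/L+o(1)$. The first of these inequalities gives
\begin{equation}\label{eq:Kt}
\langle\tilde K\rangle_{\xi_1}\le\delta+o(1),\qquad\langle\tilde K\rangle_{T\xi}\le\delta+o(1).
\end{equation}
The second, with Lemma \ref{lem:test}(a), \eqref{eq:xi2} and \eqref{eq:diff}, shows that the left-hand side of \eqref{eq:step1} is at most
\begin{equation}\label{eq:form}
\langle\tilde K\rangle_{\xi_2}-\langle\tilde K\rangle_{\xi_1}+o(1)=2\Re\bigl(\omega\langle\xi_1,\tilde Kw\rangle\bigr)+\langle w,\tilde Kw\rangle+o(1).
\end{equation}

\emph{Step 2: the error vector.} The operator $S$ commutes with $A$ and $T$. Since $\|A^{-1/4}T\|\le n^{-1/8}$, Lemma \ref{lem:gap} and \eqref{eq:X} give
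\begin{equation}\label{eq:TXT}
\|TXTS\|\le Cn^{-1/4}\log k=o(1),\qquad\|XTS\|^2\le\eps+o(1).
\end{equation}
Put $u=TS\xi$ and $v=Xu$. Then $\|\Pi u\|^2=\eps\|u\|^2+\langle u,Xu\rangle\le\eps+o(1)$. Also $\Pi u=v+\eps u$ and $\|w-\Pi u\|\le\|(\I-S)\xi\|\le\sqrt\theta$. Hence
\begin{equation}\label{eq:w}
\|w\|\le\sqrt\eps+\sqrt\theta+o(1),\qquad\|w-v\|\le\eps+\sqrt\theta.
\end{equation}

We claim that $\tilde K$ is close to its maximal value on $v$, in the sense that
\begin{equation}\label{eq:Y}
\langle v,Yv\rangle\le2\eps\delta+o(1).
\end{equation}
By \eqref{eq:TXT}, $J=(2\eps)^{-1/2}XTS$ is a contraction for large $n$. We have
\[
n^{Y/2}=(2n\tilde A)^{1/2},\qquad n^{K/2}=n^{1/2}A^{-1/2},\qquad XTS=XA^{1/4}S\,A^{-1/4}T.
\]
Lemma \ref{lem:gap}, applied with $FB'$ in place of $F$, therefore gives
\[
J^*n^{Y/2}J\le\kappa\,n^{K/2},\qquad\kappa=C\eps^{-1}\log^2k.
\]
By the operator Jensen inequality, operator monotonicity and $n^{K/2}\ge\I$,
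\[
\frac L2J^*YJ\le\log\bigl(J^*n^{Y/2}J+\I-J^*J\bigr)\le\frac L2K+\log(1+\kappa).
\]
Since $\log(1+\kappa)=o(L)$, evaluating on $\xi$ proves \eqref{eq:Y}.

\emph{Step 3: the entropy of the environment.} We estimate the two terms of
\[
\omega\langle\xi_1,\tilde Kv\rangle=\omega\langle T\xi,\tilde Kv\rangle+\langle T^\perp\xi,\tilde Kv\rangle.
\]
Let $q=\one_{\{\tilde K>1\}}=\one_{\{\tilde A<1\}}$. As $T\le2n^{-1/2}\tilde A$, we have $\|qT\|^2\le2n^{-1/2}$. On the range of $\I-q$ we have $\tilde K\le Y$. Thus, by \eqref{eq:Kt} and \eqref{eq:Y},
\[
|\langle T\xi,\tilde Kv\rangle|\le\|\tilde K^{1/2}T\xi\|\,\|Y^{1/2}v\|+o(1)\le C\sqrt\eps\,\delta+o(1).
\]
For the second term, write $\tilde K=2-Y+o(1)$. By \eqref{eq:K} and \eqref{eq:Y},
\[
|\langle T^\perp\xi,Yv\rangle|\le C\sqrt\eps\,\delta+o(1).
\]
By \eqref{eq:X} and \eqref{eq:TXT},
\[
\langle T^\perp\xi,v\rangle=\langle X\xi,u\rangle-\langle TXTS\rangle_\xi=-\eps\langle TS\rangle_\xi+o(1),
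\]
and $\langle TS\rangle_\xi\ge1-2\delta-\theta-o(1)$. These estimates give
\[
2\Re\bigl(\omega\langle\xi_1,\tilde Kv\rangle\bigr)\le-4\eps+C(\sqrt\eps\,\delta+\theta)+o(1).
\]
By \eqref{eq:Kt} and \eqref{eq:w}, replacing $v$ by $w$ costs at most $C\sqrt\delta\,(\eps+\sqrt\theta)+o(1)$. Moreover,
\[
\langle w,\tilde Kw\rangle\le2\|w\|^2+o(1)\le2\eps+4\sqrt{\eps\theta}+2\theta+o(1).
\]
Substituting in \eqref{eq:form} and using $\eps\sqrt\delta\le\sqrt\eps\,(\eps+\delta)$, we obtain \eqref{eq:step1}.

\emph{Step 4: the entropy of the reference.} Let $\delta'$ and $\delta''$ be the values of $1+H(B|F)/L$ for $\xi_1$ and $\xi_2$. By the invariances noted in Step 1, the left-hand side of \eqref{eq:step2} equals $-1+\delta+\delta''-\delta'$. Lemma \ref{lem:test}(a) gives $\delta'\le\langle K\rangle_{\xi_1}\le\delta+o(1)$. Define $K''$ from $\xi_2$ as $K$ was defined from $\xi$. Then
\[
\delta'\le\langle K''\rangle_{\xi_1}\le2\langle K''\rangle_{\xi_2}+6\|w\|^2\le2\delta''+12(\eps+\theta)+o(1).
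\]
Thus $\delta''-\delta'\ge-\delta/2-6(\eps+\theta)-o(1)$, which proves \eqref{eq:step2}.
\end{proof}

\subsection{Large environment: iteration}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:cap}\,{\rm(II)}]
We may assume that $\eps$ is smaller, and $\gamma$ larger, than suitable absolute constants. Otherwise the bound follows from $\Q\le L$ by increasing $C$.

Fix $N$, and let $\xi^{(N)}\in R\otimes(\operatorname{ran}V)^{\otimes N}$ attain $\Q^{(1)}(\Phi^{\otimes N})$. If this value is less than $(1-2\eps)NL$, there is nothing to prove for this $N$. Otherwise \eqref{eq:trivial} gives
\begin{equation}\label{eq:start}
H(R)\ge(1-2\eps)NL,\qquad H(E^N)\le2\eps NL.
\end{equation}

Let $j_0=\lceil N/\gamma\rceil$. For $j=N,N-1,\dots,j_0$, we construct a set $I_j$ of $j$ untreated uses and a unit vector $\xi^{(j)}\in R\otimes(B\otimes E)^{\otimes N}$ with $\Pi_i\xi^{(j)}=0$ for all $i\in I_j$. Let $F_j$ consist of $R$ and of the $B_i$ with $i\notin I_j$. For the vector $\xi^{(j)}$, put
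\[
h_j=H(E^N)/L,\qquad f_j=H(F_j)/L.
\]
The complement of $F_j$ consists of $E^N$ and $j$ outputs, so
\begin{equation}\label{eq:fj}
f_j\le h_j+j.
\end{equation}

Suppose that $\xi^{(j)}$ has been constructed, and write $I=I_j$. For $i\in I$, let $G_1^i$ consist of the $E_l$ with $l\in I$ and $l<i$. Let $G_2^i$ consist of all the other $E_l$ with $l\ne i$. By the chain rule,
\[
\sum_{i\in I}\bigl[H(E_i|G_1^i)+H(E_i|G_2^i)\bigr]=H(E_I)+H(E^N)-H(E_{I^c})\le2h_jL.
\]
Choose $i\in I$ for which the summand is at most $2h_jL/j$. Let $s=\log(k/(2n^2))$, so that $s\ge\gamma L/2$ for large $n$. By Lemma \ref{lem:mono}, there is $x\in[-s,s]$ such that $S=S_x$ satisfies $\Tr_{E_i}S\le kn^{-2}\I$ and
\begin{equation}\label{eq:theta}
\theta_j:=\langle\I-S\rangle_{\xi^{(j)}}\le\frac{2h_jL/j+2\ell_k}{2s}\le\frac{2h_j}{\gamma j}+o(1).
\end{equation}
Apply Proposition \ref{prop:step} to the use $i$, with $F=F_j$, $B'=B_{I\setminus\{i\}}$ and $E'=G_1^iG_2^i$. Call $\delta_j$ the corresponding value of $\delta$, call $\xi^{(j-1)}$ the resulting vector, and put $I_{j-1}=I\setminus\{i\}$. The unitary operator acts on $F_jB_iE_i$. It commutes with $\Pi_l$ for $l\in I_{j-1}$, so the construction can continue.

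We now show that $\delta_j$ and $\theta_j$ are small on average. Take $n$ so large that all the terms $o(1)$ are at most $\eps/\gamma$. Put
\[
h^*=\max_{j_0\le j\le N}h_j,\qquad\Sigma=\sum_{j_0<j\le N}\theta_j.
\]
By \eqref{eq:theta},
\begin{equation}\label{eq:Sigma}
\Sigma\le(2h^*\log\gamma+\eps N)/\gamma.
\end{equation}
Summing \eqref{eq:step2} and using \eqref{eq:start} and \eqref{eq:fj}, we get, for each $j\ge j_0$,
\begin{equation}\label{eq:sumdelta}
\frac12\sum_{l>j}\delta_l\le h_j+C(\eps N+\Sigma).
\end{equation}
Since $\eps$ is small, the right-hand side of \eqref{eq:step1} is at most $\delta/4+C(\eps+\theta)$. Therefore
\[
h_j\le h_N+\frac14\sum_{l>j}\delta_l+C(\eps N+\Sigma)\le\frac{h_j}2+C(\eps N+\Sigma),
\]
and so $h^*\le C(\eps N+\Sigma)$. Since $\gamma$ is large, \eqref{eq:Sigma} and \eqref{eq:sumdelta} now yield
\[
h^*\le C\eps N,\qquad\Sigma\le C\eps N\,\frac{\log\gamma}\gamma,\qquad\sum_{l>j_0}\delta_l\le C\eps N.
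\]

Finally, we sum \eqref{eq:step1} itself. The Cauchy--Schwarz inequality gives
\[
0\le h_{j_0}\le h_N-2\eps(N-j_0)+C\eps N\Bigl(\sqrt\eps+\sqrt{\tfrac{\log\gamma}\gamma}\Bigr).
\]
By \eqref{eq:trivial}, $\Q^{(1)}(\Phi^{\otimes N})\le(N-h_N)L$. As $j_0\le N/\gamma+1$, the result follows on dividing by $N$ and letting $N\to\infty$.
\end{proof}

\begin{remark}
Neither upper bound requires the $N$ channels to be equal. It is enough that they have the same parameters and satisfy the conclusions of Proposition \ref{prop:norms}. The same bounds per use hold, for instance, for products of copies of $\Phi$ and $\overline\Phi$.
\end{remark}

\section{Tensor products of different channels}\label{sec:products}

\subsection{The Bell state and the erasure channel}

As in \cite{sy}, we send part of a purification of the input through the erasure channel. The input is the one behind the large eigenvalue of Hayden and Winter \cite{hw}.

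\begin{proposition}\label{prop:erasure}
If $\eps\le1/2$ and Proposition {\rm\ref{prop:norms}(a)} holds, then
\[
\Q^{(1)}(\Phi\otimes\Er_k)\ge(1-\eps)L-C\qquad\text{and}\qquad\mathcal P(\Phi)\ge(1-\eps)L-C.
\]
\end{proposition}

\begin{proof}
Let $R=\C^n$ and $F=\C^k$. The sender prepares $\Omega_d$, feeds its first half to $\Phi$, and applies $\overline V:\C^d\to R\otimes F$ to its second half. The resulting vector
\[
\xi=(V\otimes\overline V)\Omega_d\in(B\otimes E)\otimes(R\otimes F)
\]
has coefficient matrix $P/\sqrt d$. Its marginals on $B$ and on $R$ are at most $(k/d)\I\le(2/n)\I$, so their entropies are at least $L-\log2$.

The marginal on $BR$ is $Z=[\Phi\otimes\overline\Phi](\Omega_d\Omega_d^*)$. The scalar product of $\xi$ with the product of the Bell vectors of $BR$ and $EF$ is $\sqrt{1-\eps}$. Hence $\langle\Omega_n,Z\Omega_n\rangle\ge1-\eps$ and, by \eqref{eq:fano},
\[
H(BR)\le2\eps L+\log2.
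\]
The Schmidt coefficients of $\xi$ between $BF$ and $RE$ are the singular values of $P^\Gamma/\sqrt d$. Since $\|P^\Gamma\|\le C$,
\[
H(BF)=H(RE)\ge L+\log k-C.
\]

Now send $F$ through $\Er_k$, and keep $R$ as the reference. The coherent information is
\[
\tfrac12\bigl[H(BF)-H(E)\bigr]+\tfrac12\bigl[H(B)-H(BR)\bigr]\ge\tfrac12L+\tfrac12(1-2\eps)L-C.
\]

For the private capacity, discard $F$ and measure $R$ in the standard basis, with outcome $J$. The same measurement on $B$ returns $J$ with probability at least $1-\eps$. Fano's inequality gives $I(J:B)\ge(1-\eps)L-C$. On the other hand,
\[
I(J:E)\le H(R)+H(E)-H(RE)\le C.\qedhere
\]
\end{proof}

\subsection{Random channels with a qubit input}

We turn to $\Psi=\Psi_m$, which belongs to the regime of fixed input dimension of \cite[Section 6.2]{cn}. In this subsection $B=E=\C^m$ are its output and environment, and $\tr=m^{-1}\Tr$. Write the two columns of its isometry as $m\times m$ matrices $m^{-1/2}g_1$ and $m^{-1/2}g_2$. Then
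\begin{equation}\label{eq:Psi}
\Psi(e_{ij})=m^{-1}g_ig_j^*,\qquad\Psi^c(e_{ij})=m^{-1}g_i^{\mathsf T}(g_j^{\mathsf T})^*.
\end{equation}
We use Gaussianization, as in \cite[Section 4]{cn}. The pair $g=(g_1,g_2)$ is obtained by orthonormalizing two independent complex Ginibre matrices with entries of variance $1/m$, and the $2\times2$ change of basis tends to the identity. The classical convergence of Ginibre matrices (see \cite{ms}) has two consequences. With probability tending to one, $\|g_i\|\le3$. In probability, the $*$-moments of $g$ and those of $g^{\mathsf T}=(g_1^{\mathsf T},g_2^{\mathsf T})$ converge to the $*$-moments of a free circular pair.

\begin{proposition}\label{prop:zero}
As $m\to\infty$, $\Q(\Psi_m)\to0$ in probability.
\end{proposition}

\begin{proof}
For any input of $\Psi^{\otimes N}$,
\[
H(B^N)-H(E^N)=\sum_i\bigl[H(B_i|B_{<i}E_{>i})-H(E_i|B_{<i}E_{>i})\bigr].
\]
It is therefore enough to prove that $H(B|W)-H(E|W)\to0$ for one use, uniformly over all systems $W$ and all input states $\sum e_{ij}\otimes\rho_{ij}$ on $\C^2\otimes W$.

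We may assume that $\rho_W$ is invertible and that $\|g_i\|\le3$. Put $\tau_{ij}=\rho_W^{-1/2}\rho_{ij}\rho_W^{-1/2}$. The block matrix $(\tau_{ij})$ is admissible, so $\|\tau_{ij}\|\le2$. The output state on $BW$ is
\[
\rho=\sigma^{1/2}T\sigma^{1/2},\qquad\sigma=m^{-1}\I\otimes\rho_W,\qquad T=\sum_{i,j}g_ig_j^*\otimes\tau_{ij},
\]
and $0\le T\le72$. Thus $\log m-H(B|W)=D(\rho\|\sigma)\le\log72$.

Fix $\lambda\in(0,1)$, and put $\rho_\lambda=(1-\lambda)\rho+\lambda\sigma$ and $T_\lambda=(1-\lambda)T+\lambda\I$. The entropy of a mixture exceeds the average entropy by a number between $0$ and the binary entropy $h(\lambda)$. Hence
\[
|D(\rho_\lambda\|\sigma)-D(\rho\|\sigma)|\le\lambda\log72+h(\lambda).
\]
Let $\mathsf L_Y$ and $\mathsf R_Y$ denote left and right multiplication by $Y$. We use the formula \cite{lr}
\[
D(\rho_\lambda\|\sigma)=\int_0^\infty\bigl\langle\rho_\lambda-\sigma,(\mathsf L_\sigma+s\mathsf R_{\rho_\lambda})^{-1}(\rho_\lambda-\sigma)\bigr\rangle\frac{ds}{(1+s)^2},
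\]
where the scalar product is that of Hilbert--Schmidt. Put
\[
\mathsf a=\mathsf L_\sigma^{1/2}(\mathsf L_\sigma+s\mathsf R_\sigma)^{-1/2},\qquad\mathsf b=(1-\mathsf a^2)^{1/2}.
\]
These are contractions which act on the factor $W$ only. Factoring out $(\mathsf L_\sigma+s\mathsf R_\sigma)^{1/2}$, we find that the scalar product in the integral equals $\langle y,\mathsf H^{-1}y\rangle$, where
\[
y=\mathsf a\bigl[(T_\lambda-\I)\sigma^{1/2}\bigr],\qquad\mathsf H=\mathsf a^2+\mathsf b\,\mathsf R_{T_\lambda}\mathsf b.
\]
We have $\|y\|_2\le72$ and $\lambda\le\mathsf H\le72$. Choose a polynomial $p$ with $|p(x)-1/x|\le\lambda$ on $[\lambda,72]$. Replacing $\mathsf H^{-1}$ by $p(\mathsf H)$ and expanding, we obtain
\[
\Bigl|\log m-H(B|W)-\sum_wc_w\tr w(g)\Bigr|\le C\lambda+h(\lambda).
\]
The sum is over a finite set of $*$-monomials. This set and an upper bound for the $|c_w|$ depend only on $\lambda$, and the coefficients $c_w$ do not depend on $g$.

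By \eqref{eq:Psi}, the same estimate holds for $H(E|W)$, with the same coefficients and with $g^{\mathsf T}$ in place of $g$. Each difference $\tr w(g)-\tr w(g^{\mathsf T})$ tends to zero in probability. We let $m\to\infty$, and then $\lambda\to0$.
\end{proof}

Although its capacity tends to zero, $\Psi$ can imitate the erasure channel when it is used many times. The mechanism is the second-order term in quantum coding \cite{tbr,bdl}: fluctuations of the coherent information allow a large system to be sent with fidelity close to $1/2$. We give the argument because we need it to be uniform in $m$.

\begin{proposition}\label{prop:sim}
Fix $d$, $n$ and $k$. There is an integer $M$ such that, with probability tending to one as $m\to\infty$, every channel $\Phi:\M_d(\C)\to\M_n(\C)$ satisfies
\[
\Q^{(1)}(\Phi\otimes\Psi_m^{\otimes M})\ge\Q^{(1)}(\Phi\otimes\Er_k)-1.
\]
\end{proposition}

\begin{proof}
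Let $\psi\in R\otimes B\otimes E$, with $R=\C^2$, be the image of $\Omega_2$ under the isometry of $\Psi$. Its marginals are $\rho_B=b/m$ and $\rho_E=\tilde b^{\mathsf T}/m$, where $b=\frac12\sum g_ig_i^*$ and $\tilde b=\frac12\sum g_i^*g_i$. For fixed $\Psi$, let $(\beta,\tilde\beta)$ be the outcome of measuring the commuting observables $m\rho_B$ and $m\rho_E$ in the state $\psi$. Put $\Delta=\log(\tilde\beta/\beta)$, and write $\E_\psi$ for the expectation in this measurement.

By \eqref{eq:ratio}, $\E_\psi e^{\pm\Delta}\le2$. The preceding proof, with trivial $W$, shows that $\E_\psi\Delta=H(B)-H(E)\to0$. Counting noncrossing pairings of six points, we find
\begin{gather*}
\E_\psi\beta^2=\tr b^3\to\frac{11}4,\qquad\E_\psi\tilde\beta^2=\tr\tilde b^3\to\frac{11}4,\\
\E_\psi\beta\tilde\beta=\frac18\sum_{i,j,l}\tr(g_i^*g_jg_j^*g_ig_l^*g_l)\to\frac{8+4+4+2+2}8=\frac52.
\end{gather*}
Thus $\E_\psi(\beta-\tilde\beta)^2\to1/2$. All these limits hold in probability. When $\|g_i\|\le3$, we have $\beta,\tilde\beta\le9$, and hence $|\beta-\tilde\beta|\le9|\Delta|$. For each fixed $M$, we therefore have, with probability tending to one,
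\[
|\E_\psi\Delta|\le1/M,\qquad\operatorname{Var}_\psi\Delta\ge1/200,\qquad\E_\psi|\Delta|^3\le C,\qquad\E_\psi|\log\tilde\beta|\le C.
\]
The last bound follows from $\E_\psi|\log\tilde\beta|=\tr(\tilde b|\log\tilde b|)$. We work on this event, and we let $R$, $B$, $E$ and $\psi$ now stand for their $M$th tensor powers.

Put $a=M^{1/4}$. Let $p_j$ be the spectral projection of $\rho_E$ for $(e^{-j-1},e^{-j}]$, and let $q_j$ be that of $\rho_B$ for $[0,e^{-j-a}]$. The vector
\[
\psi'=\sum_{|j-M\log m|\le M^2}p_jq_j\psi
\]
is an orthogonal projection of $\psi$. By the Berry--Esseen theorem, a sum of $M$ independent copies of $\Delta$ exceeds $a$ with probability at least $\frac12-CM^{-1/4}$. By Markov's inequality, the restriction on $j$ removes a probability of at most $C/M$. Therefore
\[
\|\psi'\|^2\ge\tfrac12-CM^{-1/4}.
\]
The marginal of $p_jq_j\psi$ on $B$ has norm at most $e^{-j-a}$. Its marginal on $RE$ has the same norm and is supported by $\I_R\otimes p_j$, so it is at most $e^{1-a}\I_R\otimes p_j\rho_E$. By the Cauchy--Schwarz inequality, for large $M$ the unit vector $\hat\psi=\psi'/\|\psi'\|$ has a marginal
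\[
\hat\rho_{RE}\le\mu\,\I_R\otimes\rho_E,\qquad\mu=CM^2e^{-a}.
\]

Fix an integer $r\ge k$, let $2^M\ge r$, and take $G$ as in \eqref{eq:decoupling}. Since $\rho_R$ is maximally mixed, $G\psi$ is a unit vector. It is obtained by encoding one half of $\Omega_r$ isometrically into the input of $\Psi^{\otimes M}$. By Uhlmann's theorem and the Powers--St\o rmer inequality, there are an isometry $U_G$ on the receiver's system and a unit vector $\chi$ such that
\[
\|U_GG\hat\psi-\Omega_r\otimes\chi\|^2\le\bigl\|G\hat\rho_{RE}G^*-r^{-1}\I_r\otimes\hat\rho_E\bigr\|_1.
\]
Since $\E G^*G=\I$, averaging over $G$ and using \eqref{eq:decoupling} gives
\[
\E\Re\langle U_GG\psi,\Omega_r\otimes\chi\rangle\ge\langle\psi,\hat\psi\rangle-(r\mu)^{1/4}=\|\psi'\|-(r\mu)^{1/4}.
\]
Consequently, if $M$ is large enough in terms of $r$, some isometric encoding and some decoding turn $\Psi^{\otimes M}$ into a channel on $\C^r$ with entanglement fidelity at least $\frac12-\frac1r$.

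The average of the unitary conjugates of this channel is $\rho\mapsto t\rho+(1-t)\I/r$, with $t\ge\frac12-\frac2r$. Restrict its input to $\C^k\subset\C^r$, and let the receiver declare an erasure when the output is found outside $\C^k$. If $t>\frac12$, the receiver also erases with probability $1-1/(2t)$. The resulting channel converges to $\Er_k$ as $r\to\infty$. None of these operations increases $\Q^{(1)}(\Phi\otimes\,\cdot\,)$; for the averaging, this follows from convexity. The function $\Q^{(1)}$ is uniformly continuous in fixed dimensions, so it suffices to choose first $r$ and then $M$ large enough.
\end{proof}

\subsection{Independent channels}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Choose $\eps_0<1/2$ and $\gamma_0\ge3$ so that the last term in Theorem \ref{thm:cap}(II) is at most $\eps/4$. With probability tending to one, $\Q(\Phi_n)\le(1-7\eps/4)L$ and Proposition \ref{prop:erasure} applies. For large $n$, this gives
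\[
\min\bigl(\Q^{(1)}(\Phi_n\otimes\Er_k),\,\mathcal P(\Phi_n)\bigr)\ge\Q(\Phi_n)+\frac\eps2L+2.
\]
The statements about $\Er_k$ and $\mathcal P$ follow.

Let $M=M_n$ be given by Proposition \ref{prop:sim}. By Proposition \ref{prop:zero}, we can choose $m_n$ so that, for $m\ge m_n$, the conclusion of Proposition \ref{prop:sim} and the bound $M\Q(\Psi_m)\le1$ both hold with probability at least $1-1/n$. On the intersection of these events,
\[
\Q(\Phi_n\otimes\Psi_m^{\otimes M})\ge\Q(\Phi_n)+\frac\eps2L+1\ge\Q(\Phi_n)+M\Q(\Psi_m)+\frac\eps2L.
\]
This is the statement about $\Psi_m^{\otimes M}$. Finally,
\begin{align*}
M\Q(\Phi_n\otimes\Psi_m)&=\Q(\Phi_n^{\otimes M}\otimes\Psi_m^{\otimes M})\\
&\ge(M-1)\Q(\Phi_n)+\Q(\Phi_n\otimes\Psi_m^{\otimes M})\\
&\ge M\Q(\Phi_n)+M\Q(\Psi_m)+\frac\eps2L.\qedhere
\end{align*}
\end{proof}

\begin{question}
Theorem \ref{thm:cap}(II) is sharp only to first order in $\eps$, and only for large $\gamma$. Is it true that $\Q(\Phi_n)/\log n\to\max(1-2\eps,0)$ for every fixed $\eps\in(0,1)$ when $\log k/\log n\to\infty$? We also do not know whether \eqref{eq:add} can fail with high probability for two independent channels with the \emph{same} parameters.
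\end{question}

\section*{Appendix}

\begin{proof}[Proof of Proposition \ref{prop:norms}]
Put $\nu=nk$. We have $X=UX_0U^*$, with $U$ Haar distributed on $\mathcal U(\nu)$, $\|X_0\|\le1$ and $\Tr X_0=0$. The map $U\mapsto X$ is $2$-Lipschitz for $\|\cdot\|_2$. By \eqref{eq:conc}, every matrix $Y$ with $\|Y\|_2=1$ satisfies
\begin{equation}\label{eq:linear}
\P(|\Tr XY|>x)\le Ce^{-\nu x^2/C}.
\end{equation}
The unit sphere of $\C^r$ has a $1/4$-net with at most $9^{2r}$ points. The norm of a bilinear or sesquilinear form is at most twice its maximum on a product of two such nets.

For (a), apply \eqref{eq:linear} to $Y=(yz^*)^\Gamma$, with $y$ and $z$ in a net of $\C^\nu$, and take $x=C$.

For (b), apply \eqref{eq:linear} to $Y=Y_1\otimes Y_2$, with $Y_1$ and $Y_2$ in nets of the Hilbert--Schmidt spheres of $\M_n(\C)$ and $\M_k(\C)$, and take $x^2=C(n^2+k^2)/\nu$. We obtain
\[
\sup_{\|Y_2\|_2=1}\ \sum_{u,v}|\Tr X_{uv}Y_2|^2\le C\Bigl(\frac kn+\frac nk\Bigr).
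\]
The left-hand side is the norm of the Choi matrix of $\Theta$, and the Choi matrix of $\mathcal T$ is the identity. This proves (b). In both cases the failure probability is at most $Ce^{-k}$.

For (c), unitary invariance gives
\[
\E\,XYX=\frac{\eps(1-\eps)}{\nu^2-1}\bigl(\nu\Tr(Y)\I-Y\bigr).
\]
The two coefficients are determined by $\E X^2=\eps(1-\eps)\I$ and $\Tr X=0$. Hence $\E\Theta=\alpha\mathcal T-\alpha'\id$, with $0\le\alpha\le n/k$ and $0\le\alpha'\le1$. It remains to bound $\Theta-\E\Theta$.

Let $Y$ and $Y'$ be projections on $\C^k$ of ranks $1\le q\le q'$, and put
\[
f=\|(\I\otimes Y')X(\I\otimes Y)\|_2,\qquad\bar f=(\E f^2)^{1/2}.
\]
Then $f^2=\Tr Y'\Theta(Y)$, which is symmetric in $Y$ and $Y'$, and $\bar f^2\le nqq'/k$. The function $f$ is $2$-Lipschitz in $U$. Both $f$ and $\bar f$ are $k$-Lipschitz in each projection for the operator norm, since $\|X\|_2\le k$. The projections of rank $q$ have a $k^{-2}$-net for the operator norm with at most $(Ck^2)^{2kq}$ elements. A union bound in \eqref{eq:conc} shows that, with probability at least $1-Ce^{-k}$, all ranks and all projections satisfy
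\[
|f-\bar f|\le C\sqrt{q'\log k/n}.
\]
If $q'\le n^2q$, it follows that
\[
|f^2-\bar f^2|\le C\sqrt{qq'}\sqrt{\frac{q'\log k}k}+C\frac{q'\log k}n\le C\sqrt{qq'}\,\log k.
\]
If $q'>n^2q$, the same bound holds because $f^2,\bar f^2\le nq\le\sqrt{qq'}$. Thus, for all projections,
\[
|\Tr Y'(\Theta-\E\Theta)(Y)|\le C\log k\,\|Y\|_2\|Y'\|_2.
\]

A positive matrix $Y$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_k\ge\lambda_{k+1}=0$ can be written as $\sum_q(\lambda_q-\lambda_{q+1})Y_q$, where $Y_q$ is a projection of rank $q$. Moreover,
\[
\sum_q(\lambda_q-\lambda_{q+1})\sqrt q\le\sum_q\frac{\lambda_q}{\sqrt q}\le\sqrt{1+\log k}\,\|Y\|_2.
\]
Decomposing arbitrary matrices into four positive ones, we conclude that $\|\Theta-\E\Theta\|_{2\to2}\le C\log^2k$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bdl} Beigi, S., Datta, N. and Leditzky, F. (2016). Decoding quantum information via the Petz recovery map. \emph{J. Math. Phys.} \textbf{57} 082203.

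\bibitem{bds} Bennett, C. H., DiVincenzo, D. P. and Smolin, J. A. (1997). Capacities of quantum erasure channels. \emph{Phys. Rev. Lett.} \textbf{78} 3217--3220.

\bibitem{bft} Berta, M., Fawzi, O. and Tomamichel, M. (2017). On variational expressions for quantum relative entropies. \emph{Lett. Math. Phys.} \textbf{107} 2239--2265.

\bibitem{bos} Brand\~ao, F. G. S. L., Oppenheim, J. and Strelchuk, S. (2012). When does noise increase the quantum capacity? \emph{Phys. Rev. Lett.} \textbf{108} 040501.

\bibitem{cw} Christandl, M. and Winter, A. (2004). ``Squashed entanglement'': An additive entanglement measure. \emph{J. Math. Phys.} \textbf{45} 829--840.

\bibitem{cn} Collins, B. and Nechita, I. (2011). Gaussianization and eigenvalue statistics for random quantum channels (III). \emph{Ann. Appl. Probab.} \textbf{21} 1136--1179.

\bibitem{devetak} Devetak, I. (2005). The private classical capacity and quantum capacity of a quantum channel. \emph{IEEE Trans. Inform. Theory} \textbf{51} 44--55.

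\bibitem{dbwr} Dupuis, F., Berta, M., Wullschleger, J. and Renner, R. (2014). One-shot decoupling. \emph{Comm. Math. Phys.} \textbf{328} 251--284.

\bibitem{fn} Fukuda, M. and Nechita, I. (2014). Additivity rates and PPT property for random quantum channels. arXiv:1411.6881.

\bibitem{grover} Grover, L. K. (2005). Fixed-point quantum search. \emph{Phys. Rev. Lett.} \textbf{95} 150501.

\bibitem{expanders} Hastings, M. B. (2007). Random unitaries give quantum expanders. \emph{Phys. Rev. A} \textbf{76} 032315.

\bibitem{hastings} Hastings, M. B. (2009). Superadditivity of communication capacity using entangled inputs. \emph{Nature Physics} \textbf{5} 255--257.

\bibitem{hw} Hayden, P. and Winter, A. (2008). Counterexamples to the maximal $p$-norm multiplicativity conjecture for all $p>1$. \emph{Comm. Math. Phys.} \textbf{284} 263--280.

\bibitem{hp} Hiai, F. and Petz, D. (1991). The proper formula for relative entropy and its asymptotics in quantum probability. \emph{Comm. Math. Phys.} \textbf{143} 99--114.

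\bibitem{kw} Koashi, M. and Winter, A. (2004). Monogamy of quantum entanglement and other correlations. \emph{Phys. Rev. A} \textbf{69} 022309.

\bibitem{platypus} Leditzky, F., Leung, D., Siddhu, V., Smith, G. and Smolin, J. A. (2023). Generic nonadditivity of quantum capacity in simple channels. \emph{Phys. Rev. Lett.} \textbf{130} 200801.

\bibitem{lr} Lesniewski, A. and Ruskai, M. B. (1999). Monotone Riemannian metrics and relative entropy on noncommutative probability spaces. \emph{J. Math. Phys.} \textbf{40} 5702--5724.

\bibitem{llss} Leung, D., Li, K., Smith, G. and Smolin, J. A. (2014). Maximal privacy without coherence. \emph{Phys. Rev. Lett.} \textbf{113} 030502.

\bibitem{lwzg} Li, K., Winter, A., Zou, X. and Guo, G. (2009). Private capacity of quantum channels is not additive. \emph{Phys. Rev. Lett.} \textbf{103} 120501.

\bibitem{lkh} Lin, T.-C., Kim, I. H. and Hsieh, M.-H. (2023). A new operator extension of strong subadditivity of quantum entropy. \emph{Lett. Math. Phys.} \textbf{113} 68.

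\bibitem{meckes} Meckes, E. and Meckes, M. (2013). Spectral measures of powers of random matrices. \emph{Electron. Commun. Probab.} \textbf{18} no.~78.

\bibitem{ms} Mingo, J. A. and Speicher, R. (2017). \emph{Free Probability and Random Matrices}. Fields Institute Monographs \textbf{35}. Springer, New York.

\bibitem{montanaro} Montanaro, A. (2013). Weak multiplicativity for random quantum channels. \emph{Comm. Math. Phys.} \textbf{319} 535--555.

\bibitem{pisier} Pisier, G. (2003). \emph{Introduction to Operator Space Theory}. Cambridge Univ. Press, Cambridge.

\bibitem{sd} Singh, S. and Datta, N. (2021). Coherent information of a quantum channel or its complement is generically positive. arXiv:2107.00392.

\bibitem{lownoise} \emph{Single-letter quantum capacity of low-noise channels} (2026). arXiv:2612.22841.

\bibitem{ss} Smith, G. and Smolin, J. A. (2009). Extensive nonadditivity of privacy. \emph{Phys. Rev. Lett.} \textbf{103} 120503.

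\bibitem{ssw} Smith, G., Smolin, J. A. and Winter, A. (2008). The quantum capacity with symmetric side channels. \emph{IEEE Trans. Inform. Theory} \textbf{54} 4208--4217.

\bibitem{sy} Smith, G. and Yard, J. (2008). Quantum communication with zero-capacity channels. \emph{Science} \textbf{321} 1812--1815.

\bibitem{tbr} Tomamichel, M., Berta, M. and Renes, J. M. (2016). Quantum coding with finite resources. \emph{Nature Commun.} \textbf{7} 11419.

\end{thebibliography}
\end{document}
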